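\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Token Sample Complexity of Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long contexts raise the question of how fast self-attention on $n$ tokens approaches its infinite-token limit. For i.i.d.\ sub-Gaussian tokens, Bohbot, Letrouit, Peyr\'e and Vialard proved that Lipschitz moments of the output converge at rate $n^{-\beta}$ up to logarithms, where $\beta=1/(2(1+32H^2))$ and $H$ is the attention horizon. Their argument combines chaining with an optimized truncation. We give a proof that needs only the exponential series, a Gaussian integral, and the inequalities of Jensen, Cauchy--Schwarz and Markov. One estimate, valid for all queries at once, yields both their uniform bound on the attention map and their moment bound, for every $n$, with explicit constants and no logarithm. Changing one parameter in the proof gives every exponent below $\min\{1/2,1/(4H^2)\}$, and two-dimensional examples show that no larger exponent holds throughout the sub-Gaussian class.
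\end{abstract}

\section{Introduction}

A self-attention layer \cite{Vaswani17} accepts any number of tokens and sees its context only through their empirical distribution. When the tokens are sampled from a fixed law, the layer therefore has a limit as the context grows. Bohbot et al.\ \cite{Bohbot26} named the speed of this convergence \emph{token sample complexity} and bounded it for sub-Gaussian tokens. Their Theorem~4.2 controls the attention map uniformly on balls. Their main result, Theorem~5.3, builds on it to control moments of the output tokens.

The moment bound faces two obstacles. The queries are not independent of the keys, since both come from the same tokens. Moreover, the queries are unbounded, and attention is hard to estimate at a large query. We handle both with one inequality. In whitened coordinates, the empirical and limiting attention maps $m_n$ and $m$ satisfy
\[
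\|m_n(u)-m(u)\|\le 16\,s\,(1+\|u\|)\,\min\bigl\{1,\;W e^{2\|u\|^2}\bigr\}
\qquad\text{for all }u\in\R^d,
\]
where the random variables $s$ and $W$ do not depend on $u$ and have size $O(1)$ and $O(n^{-1/2})$. Because the inequality holds for all $u$, the tokens themselves may be substituted as queries. The bound $\min\{1,t\}\le t^{2\beta}$ then makes the exponential small enough to be averaged, and leaves the factor $W^{2\beta}$, of size $n^{-\beta}$.

Our contributions are as follows.
\begin{itemize}[leftmargin=*,nosep]
\item In Section~\ref{sec:map}, we derive this inequality from two short lemmas. Its supremum over a ball gives the uniform bound (Theorem~\ref{thm:uniform}).
\item In Section~\ref{sec:moments}, its average over the tokens gives the moment bound (Theorem~\ref{thm:moments}). Both proofs are given in full in the main text and use no result from \cite{Bohbot26}.
\item In Section~\ref{sec:optimal}, as a complement, we show that the same argument reaches the critical exponent $\min\{1/2,1/(4H^2)\}$ up to an arbitrarily small loss.
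\end{itemize}

\section{Background and related work}

\textbf{Attention with infinitely many tokens.}
Attention is treated as an operator on probability measures in \cite{Vuckovic20,Sander22}. Boursier and Boyer \cite{Boursier26} bound its finite-context $L^2$ error at an independent sub-Gaussian query, by distinguishing cases according to the sizes of the query and of the weights. They also remark that their proof adapts to a query belonging to the context. Cole et al.\ \cite{Cole26} study stability and sample complexity of transformers as maps between sub-Gaussian measures. For Gaussian tokens, Yang \cite{Yang26} shows that the sharp exponent for Lipschitz moments is $\min\{1/2,1/(1+H^2)\}$. Proposition~\ref{prop:lower} shows that this exponent does not extend to all sub-Gaussian laws.

\textbf{Kernel methods for attention.}
Expanding the exponential in tensor powers is a familiar tool for compressing attention with bounded keys and queries. It appears in \cite{Chen26}, as does the rescaling of keys against queries; see \cite{Liberty26} for coresets valid on a whole ball of queries. Our variable $W$ is a maximum mean discrepancy \cite{Gretton12}. Its kernel $(1+\langle z,z'\rangle)e^{\langle z,z'\rangle/4}$ is a rescaled instance of the key-value kernel of Carrell et al.\ \cite{Carrell25}, and its second moment is bounded by the usual variance computation. Two other devices are also standard: the ratio identity \eqref{eq:ratio} from self-normalized importance sampling \cite{Agapiou17}, and the Gaussian linearization \eqref{eq:square}, used for instance in \cite{Hsu12}. What we add is their combination into an estimate for unbounded keys and queries that can be averaged directly.

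\textbf{Relation to \cite{Bohbot26}.}
The problem, the horizon, the two rates and the first splitting of the error in Section~\ref{sec:proof-moments} are due to Bohbot et al. They also prove that the limiting attention map grows at most linearly. Lemma~\ref{lem:growth} is a version of that fact which covers the empirical map as well. Their uniform bound uses symmetrization, Dudley's entropy integral, covering numbers of a product space, envelope and Lipschitz estimates, and an event on which the empirical denominator is bounded below. Here these are replaced by Lemma~\ref{lem:series} and the identity \eqref{eq:ratio}. Their moment bound then truncates to an ellipsoid, controls the number of tokens outside it and the largest token, and optimizes the radius and shape of the ellipsoid. Here these steps are replaced by $\min\{1,t\}\le t^{2\beta}$.

\section{Mathematical preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_R$ for the closed centered ball of radius $R$ in $\R^d$. The tokens $X_1,\dots,X_n$ are independent copies of $X\sim\nu$.

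\begin{definition}[Empirical and mean-field self-attention]
Given $Q,K,V\in\R^{k\times d}$, put $A:=K^\top Q$. For $x\in\R^d$, let
\[
f_n(x):=\frac{\sum_{i=1}^n e^{\langle Ax,X_i\rangle}\,VX_i}{\sum_{i=1}^n e^{\langle Ax,X_i\rangle}},
\qquad
f(x):=\frac{\int e^{\langle Ax,y\rangle}\,Vy\,d\nu(y)}{\int e^{\langle Ax,y\rangle}\,d\nu(y)}.
\]
The outputs of the layer are $f_n(X_1),\dots,f_n(X_n)$.
\end{definition}

\begin{definition}[Sub-Gaussian tokens and attention horizon]
A centered vector $X$ is \emph{sub-Gaussian with parameter matrix} $\Sigma\succ0$ when $\E e^{\langle t,X\rangle}\le e^{t^\top\Sigma t/2}$ for all $t\in\R^d$. The \emph{attention horizon} is then $H:=\|\Sigma^{1/2}A\Sigma^{1/2}\|$.
\end{definition}

\paragraph{Reduction to whitened tokens.}
Let $Z:=\Sigma^{-1/2}X$ have law $\mu$, and let $\mu_n$ be the empirical measure of the vectors $Z_i:=\Sigma^{-1/2}X_i$. Define the weight $\omega(z):=(1+\|z\|)e^{\|z\|^2/16}$. For a probability measure $\pi$ with $S_\pi:=\int\omega^4\,d\pi<\infty$, set
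\[
D_\pi(u):=\int e^{\langle u,z\rangle}\,d\pi(z),\qquad
N_\pi(u):=\int z\,e^{\langle u,z\rangle}\,d\pi(z),\qquad
m_\pi:=\frac{N_\pi}{D_\pi}.
\]
Note that $S_\pi\ge1$. We write $S,D,N,m$ when $\pi=\mu$, and $S_n,D_n,N_n,m_n$ when $\pi=\mu_n$. Then
\begin{equation}\label{eq:whiten}
f(x)=V\Sigma^{1/2}\,m(\Sigma^{1/2}Ax),\qquad f_n(x)=V\Sigma^{1/2}\,m_n(\Sigma^{1/2}Ax).
\end{equation}
To see that $S$ is finite, let $G\sim\mathcal N(0,I_d)$ be independent of $Z$. Integrating first in $G$, and then first in $Z$, gives
\begin{equation}\label{eq:square}
\E e^{a\|Z\|^2}=\E e^{\sqrt{2a}\,\langle G,Z\rangle}\le\E e^{a\|G\|^2}=(1-2a)^{-d/2},\qquad 0\le a<\tfrac12 .
\end{equation}
Since $1+t\le4+t^2/8\le 4e^{t^2/32}$, we have $\omega(z)^4\le 2^8e^{3\|z\|^2/8}$. Hence
\begin{equation}\label{eq:S}
\E S_n=S\le 2^{d+8}.
\end{equation}

\section{Convergence of the attention map}\label{sec:map}

\subsection{Uniform convergence result}

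\begin{theorem}[Uniform convergence on balls]\label{thm:uniform}
Let $X$ be centered and sub-Gaussian with parameter matrix $\Sigma\succ0$. Let $R>0$ and $r:=R\|\Sigma^{1/2}A\|$. For every $n\ge1$,
\[
\E\sup_{x\in B_R}\|f_n(x)-f(x)\|\le 2^{d+13}\,\|V\Sigma^{1/2}\|\,\frac{(1+r)\,e^{2r^2}}{\sqrt n}.
\]
\end{theorem}

By Markov's inequality and $1+r\le2e^{r^2}$, with probability at least $1-\delta$ the supremum is at most $2^{d+14}\delta^{-1}\|V\|\|\Sigma\|^{1/2}e^{3r^2}/\sqrt n$. The bound in \cite[Theorem~4.2]{Bohbot26} is $q\,e^{8r^2}/\sqrt n$, with a prefactor $q\ge C\,d\,5^{d/2}\delta^{-1}\|V\|\|\Sigma\|^{1/2}$. That theorem therefore follows, with $C=2^{14}$ and without its condition on $n$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

\paragraph{Step 1: Linear growth.}
The first lemma is deterministic, so it applies to $\mu_n$ as well as to $\mu$.

\begin{lemma}[Growth of the attention map]\label{lem:growth}
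If $S_\pi<\infty$, then $1+\|m_\pi(u)\|\le 8S_\pi^{1/4}(1+\|u\|)$ for all $u\in\R^d$.
\end{lemma}

\begin{proof}
Since $\langle v,z\rangle\le\|v\|^2+\|z\|^2/4$, we have $D_\pi(v)\le S_\pi e^{\|v\|^2}$ for all $v$. Cauchy--Schwarz gives $D_\pi(u)D_\pi(-u)\ge1$. The probability measure $e^{\langle u,z\rangle}d\pi(z)/D_\pi(u)$ has mean $m_\pi(u)$, so by Jensen's inequality,
\[
e^{\langle v,m_\pi(u)\rangle}\le\frac{D_\pi(u+v)}{D_\pi(u)}\le D_\pi(u+v)\,D_\pi(-u)\le S_\pi^2\,e^{\|u+v\|^2+\|u\|^2}.
\]
Take $v$ of length $t:=1+\|u\|$ in the direction of $m_\pi(u)$. Then $t\|m_\pi(u)\|\le2\ln S_\pi+5t^2$. As $t\ge1$, it follows that $1+\|m_\pi(u)\|\le(6+2\ln S_\pi)\,t\le 8S_\pi^{1/4}\,t$.
\end{proof}

\paragraph{Step 2: Separating the query from the sample.}
The two main theorems use the next lemma only with $a=1/4$. Other values serve in Section~\ref{sec:optimal}.

\begin{lemma}[One random variable controls all queries]\label{lem:series}
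For $0<a<1/2$ there is a random variable $W_a\ge0$ with $\E W_a^2\le\frac1n\E\bigl[(1+\|Z\|^2)e^{a\|Z\|^2}\bigr]$ such that, for all $u\in\R^d$,
\[
\max\bigl\{|D_n(u)-D(u)|,\ \|N_n(u)-N(u)\|\bigr\}\le W_a\,e^{\|u\|^2/(2a)}.
\]
\end{lemma}

\begin{proof}
Let $z^{\otimes j}\in\R^{d^j}$ be the vector of all products $z_{i_1}\cdots z_{i_j}$, so that $\langle z^{\otimes j},u^{\otimes j}\rangle=\langle z,u\rangle^j$. Define
\[
T_j:=\int\begin{pmatrix}1\\ z\end{pmatrix}(z^{\otimes j})^\top\,d(\mu_n-\mu)(z),
\qquad
W_a^2:=\sum_{j\ge0}\frac{a^j}{j!}\,\|T_j\|_F^2 .
\]
The matrix $T_j$ is an average of $n$ centered i.i.d.\ matrices. Bounding the variance of each entry by a second moment gives $\E\|T_j\|_F^2\le\frac1n\E[(1+\|Z\|^2)\|Z\|^{2j}]$. Summing over $j$ proves the bound on $\E W_a^2$.

Now expand $e^{\langle u,z\rangle}$ and integrate term by term, which is allowed because $(1+\|z\|)e^{\|u\|\|z\|}$ is $\mu$-integrable. Cauchy--Schwarz in $j$ yields
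\[
\left\|\begin{pmatrix}D_n(u)-D(u)\\ N_n(u)-N(u)\end{pmatrix}\right\|
=\Bigl\|\sum_{j\ge0}\frac{T_j\,u^{\otimes j}}{j!}\Bigr\|
\le\sum_{j\ge0}\frac{\|T_j\|_F\,\|u\|^j}{j!}
\le W_a\Bigl(\sum_{j\ge0}\frac{\|u\|^{2j}}{a^j\,j!}\Bigr)^{1/2},
\]
and the last factor equals $e^{\|u\|^2/(2a)}$.
\end{proof}

\paragraph{Step 3: Forming the ratio.}
From $N_n=D_nm_n$ and $N=Dm$ we get
\begin{equation}\label{eq:ratio}
D\,(m_n-m)=(N_n-N)-(D_n-D)\,m_n .
\end{equation}
Since $Z$ is centered, $D\ge1$ by Jensen's inequality. So $\|m_n(u)-m(u)\|$ is at most $(1+\|m_n(u)\|)W_ae^{\|u\|^2/(2a)}$. It is also at most $\|m_n(u)\|+\|m(u)\|$. With $s:=\max\{S,S_n\}^{1/4}$, Lemma~\ref{lem:growth} turns these two bounds into
\begin{equation}\label{eq:key}
\|m_n(u)-m(u)\|\le16\,s\,(1+\|u\|)\,\min\bigl\{1,\;W_a\,e^{\|u\|^2/(2a)}\bigr\}
\qquad\text{for all }u\in\R^d .
\end{equation}
Put $W:=W_{1/4}$. Then $\E W^2\le S/n$ by Lemma~\ref{lem:series}, and $\E s^4\le2S$ by \eqref{eq:S}. For $0<\beta\le1/2$, Cauchy--Schwarz and Jensen's inequality give
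\begin{equation}\label{eq:mean}
\E\bigl[s^2W^{2\beta}\bigr]\le(\E s^4)^{1/2}\,(\E W^2)^{\beta}\le 2S\,n^{-\beta}.
\end{equation}

If $x\in B_R$, then $\|\Sigma^{1/2}Ax\|\le r$. By \eqref{eq:whiten} and \eqref{eq:key}, the supremum in Theorem~\ref{thm:uniform} is at most $16\|V\Sigma^{1/2}\|(1+r)e^{2r^2}sW$. Since $s\ge1$, \eqref{eq:mean} with $\beta=1/2$ gives $\E[sW]\le2^{d+9}/\sqrt n$, and the theorem follows. \qed

\section{Convergence of the transformed distribution}\label{sec:moments}

\subsection{Sub-Gaussian moment convergence}

We now evaluate $f_n$ at the tokens that define it. For $h:\R^k\to\R^{d'}$, the error on the corresponding moment of the output is
\[
\Delta_n(h):=\Bigl\|\frac1n\sum_{i=1}^n h(f_n(X_i))-\E\,h(f(X))\Bigr\|.
\]

\begin{theorem}[Convergence rate of Lipschitz moments]\label{thm:moments}
Let $X$ be centered and sub-Gaussian with parameter matrix $\Sigma\succ0$, and let $h$ be $L_0$-Lipschitz. Set
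\[
\beta:=\frac1{2(1+32H^2)},\qquad \kappa:=L_0\,(1+H)\,\|V\Sigma^{1/2}\|.
\]
For every $n\ge1$, we have $\E\Delta_n(h)\le2^{d+14}\kappa\,n^{-\beta}$. Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta_n(h)\le\frac{2^{d+14}\,\kappa}{\delta\,n^{\beta}}.
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~5.3 of \cite{Bohbot26} states that $\Delta_n(h)\le P(\sqrt{\ln n},L_0)\,n^{-\beta}$ with probability at least $1-\delta$, for the same $\beta$, provided that $n^{7/8}\ge4(1/\delta-1)$. The coefficients of the polynomial $P$ obtained there depend on $\Sigma,A,V$ and contain the factor $5^{d/2}/\delta$. Theorem~\ref{thm:moments} gives this conclusion for all $n$, with $P$ constant in its first variable.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:moments}}\label{sec:proof-moments}

\paragraph{Step 1: Error decomposition.}
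We have $\Delta_n(h)\le\mathcal I+\mathcal J$, where
\[
\mathcal I:=\frac{L_0}n\sum_{i=1}^n\|f_n(X_i)-f(X_i)\|,
\qquad
\mathcal J:=\Bigl\|\frac1n\sum_{i=1}^nh(f(X_i))-\E\,h(f(X))\Bigr\|.
\]
By the definition of the horizon, the whitened queries $U_i:=\Sigma^{1/2}AX_i$ satisfy $\|U_i\|\le H\|Z_i\|$.

\paragraph{Step 2: Bounding $\mathcal I$.}
Apply \eqref{eq:key} with $a=1/4$ at $u=U_i$, and use $\min\{1,t\}\le t^{2\beta}$. Since $4\beta H^2\le1/16$,
\[
L_0\|f_n(X_i)-f(X_i)\|
\le16\kappa\,s\,W^{2\beta}\,(1+\|Z_i\|)\,e^{4\beta H^2\|Z_i\|^2}
\le16\kappa\,s\,W^{2\beta}\,\omega(Z_i).
\]
By Jensen's inequality, $\frac1n\sum_i\omega(Z_i)\le S_n^{1/4}\le s$. Hence $\mathcal I\le16\kappa\,s^2W^{2\beta}$, and \eqref{eq:mean} gives $\E\mathcal I\le32\kappa S\,n^{-\beta}$.

\paragraph{Step 3: Bounding $\mathcal J$.}
The vectors $h(f(X_i))-h(0)$ are i.i.d. By \eqref{eq:whiten} and Lemma~\ref{lem:growth}, their norms are at most $8\kappa S^{1/4}\omega(Z_i)$. Therefore
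\begin{equation}\label{eq:J}
\E\mathcal J\le(\E\mathcal J^2)^{1/2}\le8\kappa S^{1/4}\Bigl(\frac{\E\,\omega(Z)^2}{n}\Bigr)^{1/2}\le\frac{8\kappa S}{\sqrt n}.
\end{equation}
Adding the two bounds and using \eqref{eq:S}, we obtain $\E\Delta_n(h)\le40\kappa S\,n^{-\beta}\le2^{d+14}\kappa\,n^{-\beta}$. Markov's inequality gives the second claim. \qed

\subsection{The critical exponent}\label{sec:optimal}

The constant $32$ in the exponent is not a limitation of the method. Letting $a$ approach $1/2$ in \eqref{eq:key} gives a faster rate, at the price of a worse dependence on $\delta$.

\begin{proposition}[Improved exponent]\label{prop:upper}
Let $X$ and $h$ be as in Theorem~\ref{thm:moments}, and let $0<\gamma\le1/2$ satisfy $4\gamma H^2<1$. There is a constant $C=C(d,H,\gamma)$ such that, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta_n(h)\le C\,\kappa\,\delta^{-2}\,n^{-\gamma}.
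\]
In particular, the rate $n^{-1/2}$ holds whenever $H<1/\sqrt2$.
\end{proposition}

\begin{proposition}[Matching lower bound]\label{prop:lower}
Let $H>0$ and $\gamma>\min\{1/2,1/(4H^2)\}$. There exist a centered sub-Gaussian law on $\R^2$ with parameter matrix $I_2$, a head of horizon $H$, integers $n_\ell\to\infty$ and $1$-Lipschitz functions $h_\ell$ such that
\[
\PP\bigl(\Delta_{n_\ell}(h_\ell)\ge n_\ell^{-\gamma}\bigr)\longrightarrow1 .
\]
\end{proposition}

Both are proved in Appendix~\ref{app:optimal}. The law and the head in Proposition~\ref{prop:lower} are fixed, while the test function may vary with the sample size. Thus, among bounds that depend on $h$ only through $L_0$, the supremum of the exponents valid for all sub-Gaussian laws and heads of horizon $H$ is $\min\{1/2,1/(4H^2)\}$.

\section{Conclusion}

The two sub-Gaussian convergence theorems of \cite{Bohbot26} follow from the single inequality \eqref{eq:key}, one by taking a supremum and the other by taking an average. The exponential series separates the query from the sample, so the dependence between queries and keys needs no separate treatment. The same inequality identifies the critical exponent for the sub-Gaussian class. As in the original results, the constants are exponential in the dimension, and we have not tried to optimize them.

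\appendix

\section{Proofs of the additional results}\label{app:optimal}

Theorems~\ref{thm:uniform} and~\ref{thm:moments} do not depend on this appendix.

\subsection{Proof of Proposition~\ref{prop:upper}}

Choose $a$ with $2\gamma H^2<a<1/2$, so that $b:=\gamma H^2/a<1/2$. Applying \eqref{eq:key} at $u=U_i$ with $\min\{1,t\}\le t^{2\gamma}$ gives
\[
\mathcal I\le16\kappa\cdot sW_a^{2\gamma}\cdot M_n,
\qquad
M_n:=\frac1n\sum_{i=1}^n(1+\|Z_i\|)\,e^{b\|Z_i\|^2}.
\]
Since $a,b<1/2$, polynomial factors in $\|Z\|$ can be absorbed into a slightly larger exponent in \eqref{eq:square}. So $\E M_n$ and $n\,\E W_a^2$ are bounded in terms of $d,H,\gamma$ only. In particular,
\[
\E\bigl[sW_a^{2\gamma}\bigr]\le(\E s^2)^{1/2}\,(\E W_a^2)^{\gamma}\le C'(d,H,\gamma)\,n^{-\gamma}.
\]
Together with \eqref{eq:J}, this bounds the expectations of $sW_a^{2\gamma}$, $M_n$ and $\mathcal J$. Markov's inequality at level $\delta/3$ for each of the three, followed by a union bound, proves the claim. \qed

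\subsection{Proof of Proposition~\ref{prop:lower}}

Take $K=V=(1,0)$ and $Q=(0,H)$, so that $Ax=(Hx_2,0)$ and $\|A\|=H$. Let $G,G'$ be independent standard real Gaussians.

If $\gamma>1/2$, take $X=(G,0)$, $n_\ell=\ell$ and $h_\ell(v)=v$. All scores between tokens vanish, so $\Delta_\ell(h_\ell)$ has the law of $|G|/\sqrt\ell$, and the claim follows.

Now let $\gamma>1/(4H^2)$, and fix $c>1/2$ with $c^2/H^2<\gamma$. We build a key that is too rare to appear in the sample but still shifts the limiting attention of large queries.

\paragraph{Step 1: The token distribution.}
Put $y_\ell:=\ell!$. Let $Y$ be $G'$ rounded toward zero onto the set $\{0,\pm y_1,\pm y_2,\dots\}$, and let $X:=(Y,G)$. Since $Y$ is symmetric and $|Y|\le|G'|$,
\[
\E e^{tY}=\E\cosh(tY)\le\E\cosh(tG')=e^{t^2/2}.
\]
Thus $X$ is centered and sub-Gaussian with parameter matrix $I_2$. For $\ell\ge2$, set
\[
n_\ell:=\lfloor e^{y_\ell^2/2}\rfloor,\qquad h_\ell(v):=\max\{v-y_{\ell-1},0\}.
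\]

\paragraph{Step 2: The empirical moment vanishes.}
The probability that one of the $n_\ell$ tokens has first coordinate above $y_{\ell-1}$ is at most $n_\ell\,\PP(G'\ge y_\ell)\le1/y_\ell$, which tends to zero. Outside this event, each output $f_{n_\ell}(X_i)$ is a convex combination of numbers at most $y_{\ell-1}$. Then $h_\ell(f_{n_\ell}(X_i))=0$ for all $i$, and $\Delta_{n_\ell}(h_\ell)=\E\,h_\ell(f(X))$.

\paragraph{Step 3: The limiting moment is large.}
We have $f(x)=\Lambda'(Hx_2)$, where $\Lambda(t):=\ln\E e^{tY}$ is convex and $\Lambda(0)=0$. Moreover,
\[
p_\ell:=\PP(Y=y_\ell)=\PP(y_\ell\le G'<y_{\ell+1})=e^{-(1+o(1))\,y_\ell^2/2}.
\]
Since $\Lambda(t)\ge ty_\ell+\ln p_\ell$, every $t\ge cy_\ell$ satisfies
\[
\Lambda'(t)\ge\frac{\Lambda(t)}t\ge y_\ell+\frac{\ln p_\ell}{c\,y_\ell}=\Bigl(1-\frac1{2c}+o(1)\Bigr)y_\ell .
\]
For large $\ell$ this exceeds $y_{\ell-1}+1$, because $c>1/2$ and $y_\ell=\ell\,y_{\ell-1}$. Hence, for large $\ell$,
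\[
\E\,h_\ell(f(X))\ge\PP(HG\ge cy_\ell)=n_\ell^{-c^2/H^2+o(1)}\ge n_\ell^{-\gamma}.
\]
Combined with Step~2, this proves the proposition. \qed

\end{document}
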